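\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}

\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Limits of Speed and Sharpness in Weakly Activated\\
Signaling Networks with a Fixed Kinase Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study stable linear signaling networks with arbitrary wiring, gain $K>1$
and bounded output weights. Each kinase is charged the strength of the
strongest interaction acting on it, and the total charge is at most $\Lambda$.
If all interactions activate, then for each number of kinases there is a unique
fastest network, in which every kinase activates all the later ones. Its signal
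duration is within a factor $\sqrt2$ of the least possible. When the number of
kinases is free and $K$ is large, the least duration has order
$(\ln K)^{3/2}/\Lambda$. If inhibition is allowed, but the impulse response
must remain nonnegative, the order is exactly $(\ln K)/\Lambda$ without
feedback and $(\ln K)^{1/2}/\Lambda$ with feedback.
\end{abstract}

\section{Introduction}
\label{sec-introduction}

Cells amplify weak receptor signals by passing them through a succession of
kinases. Every step that amplifies the signal also delays it and spreads it
out in time. Heinrich, Neel and Rapoport~\cite{hnr} measured these two effects
by the mean and the standard deviation of the response. Chaves, Sontag and
Dinerstein~\cite{csd} then found the sharpest weakly activated cascade with
given on rates and gain $K$: its off rates are equal and, for a common on rate,
its length is close to $2\ln K$. They also considered one positive feedback
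loop, and they examined the stability of pathways in which kinases act
non-specifically on several targets. Here we ask how much their design can be
improved when all such additional interactions are available.

The responses of the optimal cascade are computed in~\cite{bdb}, and formulas
for gains and response times in general linear networks are given
in~\cite{bao}. Related questions for particular amplifier circuits go back
to~\cite{elmore,ginzton}. The least variance for a given mean and number of
states is known for Markov chains~\cite{as}, and for nonnegative responses with
real poles~\cite{bp}; these two results involve neither a gain nor a bound on
the rates. We have not found earlier bounds, valid for arbitrary wiring, under
the constraint that we now describe.

Write $R$ for the input and $X_i$ for the amount of kinase $i$ in active form.
In the weakly activated regime, a general network obeys
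\begin{equation}\label{eq-model}
 \frac{dX_i}{dt}=b_iR+\sum_{j\ne i}w_{ij}X_j-\beta_iX_i,\quad i=1,\ldots,n,
 \qquad Z=c_0R+\sum_{j=1}^nc_jX_j,
\end{equation}
where $\beta_i>0$ are the off rates and $Z$ is the signal delivered to the
target. As in~\cite{csd}, an on rate $w_{ij}$ or $b_i$ is the product of a
bimolecular rate constant and the total amount $X_{\mathrm{tot},i}$ of kinase
$i$. If the bimolecular constants cannot exceed $k_{\max}$, then all on rates
of kinase $i$ are at most $\alpha_i=k_{\max}X_{\mathrm{tot},i}$. A limited
supply of protein therefore leads to the constraint
\begin{equation}\label{eq-budget}
 |b_i|\le\alpha_i,\qquad |w_{ij}|\le\alpha_i,\qquad
 \alpha_1+\cdots+\alpha_n\le\Lambda,\qquad |c_j|\le1 \quad (0\le j\le n).
\end{equation}
We call $\Lambda$ the {\it budget}. The last condition fixes the unit in which
the output is measured. Negative coefficients represent inhibition; when they
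occur, the $X_i$ are to be read as small deviations from a basal steady state.
All our results concern the linear model~(\ref{eq-model}).

Sections~\ref{sec-tf} and~\ref{sec-definitions} define the gain $K$, the
signaling time $\tau$ and the duration $\sigma$, for stable networks with a
nonnegative impulse response. In Section~\ref{sec-design} we treat networks
without inhibition. For every $n$ and every $K>1$ we find the least $\tau$ and
its unique minimizer, and we find the least $\sigma$ within a factor $\sqrt2$.
In Section~\ref{sec-inhibition} we allow inhibition, and prove lower bounds
together with constructions that match them up to absolute constants. With
$L=\ln K$, $K\ge16$ and $n$ free, the optimal values have the following orders.
\begin{center}
\begin{tabular}{lcc}
 class of networks & $\Lambda\tau$ & $\Lambda\sigma$\\ \hline
 activation only, with or without feedback & $L^2$ & $L^{3/2}$\\
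 inhibition, no feedback & $L^2$ & $L$\\
 inhibition and feedback, in-degree at most $D\le L$
   & $L^2/\sqrt D$ & $L/\sqrt D$\\
 inhibition and feedback, any wiring & $L^{3/2}$ & $L^{1/2}$
\end{tabular}
\end{center}
Three auxiliary lemmas are proved in the Appendices.

\section{The transfer function of a network}
\label{sec-tf}

Let $W=(w_{ij})$, with $w_{ii}=0$, let $A=W-\diag(\beta_1,\ldots,\beta_n)$,
and collect $b_1,\ldots,b_n$ and $c_1,\ldots,c_n$ in column vectors $b$ and
$c$. The impulse response and the transfer function from $R$ to $Z$ are
\[
 G(t)=c_0\,\delta(t)+c^Te^{At}b\quad(t\ge0),\qquad
 \hat G(s)=c_0+c^T(sI-A)^{-1}b .
\]
We write $\jmath$ for the imaginary unit.

\begin{definition}\label{def-admissible}
The network~(\ref{eq-model}) is {\it admissible with budget $\Lambda$} if
(\ref{eq-budget}) holds for some positive $\alpha_1,\ldots,\alpha_n$, all
eigenvalues of $A$ have negative real part, and $G\ge0$. Its {\it gain} is
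\[
 K=\hat G(0)=\sup_{\omega\in\mathbb R}|\hat G(\jmath\omega)|.
\]
An admissible network is {\it activating} if all $b_i$, $w_{ij}$, $c_j$ are
nonnegative.
\end{definition}

The condition $G\ge0$ says that a step input gives a monotone output. It is
automatic when the coefficients are nonnegative. Without it, the variance used
below could vanish by cancellation and would not measure a duration. We always
assume $K>1$, and we put $L=\ln K$.

The graph of a network has an edge $j\to i$ whenever $w_{ij}\ne0$. The network
is {\it feedforward} if this graph has no directed cycle. It has {\it in-degree
at most $D$} if each row of $W$ has at most $D$ nonzero entries; connections
with the input and the output are not counted.

\section{Signaling time and signal duration}
\label{sec-definitions}

\begin{definition}\label{def-times}
The {\it signaling time} $\tau$ and the {\it signal duration} $\sigma$ of an
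admissible network are the mean and the standard deviation of the probability
distribution $G/K$. Equivalently,
\[
 \tau=-(\ln\hat G)'(0),\qquad \sigma^2=(\ln\hat G)''(0).
\]
\end{definition}

These are the network's own contributions to the quantities
in~\cite{hnr,csd}. In~\cite{csd} the signal is passed to a leaky integrator
$dY/dt=Z-\ell Y$. For a nonnegative input of duration $\sigma_R$, the duration
of $Y$ is then $(\ell^{-2}+\sigma^2+\sigma_R^2)^{1/2}$, and its amplitude is
defined as $K\|R\|_2/\ell$ divided by this duration. So, for fixed $K$, $\ell$
and $R$, a smaller $\sigma$ means both a shorter and a higher output. Our
$\sigma^2$ and $K$ are the $\sigma_0$ and $K\ell$ of~\cite{csd}.

\begin{example}\label{ex-chain}
In the {\it chain} studied in~\cite{csd}, the only nonzero connections are
$b_1=\alpha_1$, $w_{i,i-1}=\alpha_i$ and $c_n=1$. Then
$K=\prod(\alpha_i/\beta_i)$, $\tau=\sum\beta_i^{-1}$ and
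$\sigma^2=\sum\beta_i^{-2}$. The inequality of arithmetic and geometric means
gives
\[
 \tau\ge\frac{n^2K^{1/n}}{\Lambda}\ge\frac{e^2}{4}\,\frac{L^2}{\Lambda},
 \qquad
 \sigma^2\ge\frac{n^3K^{2/n}}{\Lambda^2}
 \ge\Big(\frac{2e}{3}\Big)^3\frac{L^3}{\Lambda^2}.
\]
As $K\to\infty$, these bounds are approached by chains with equal on rates,
equal off rates, and $n\sim L/2$ or $n\sim2L/3$, respectively.
\end{example}

\begin{example}\label{ex-complete}
The {\it complete cascade} has no specificity in the downstream direction. With
$g=K^{1/n}$ and $\alpha=\Lambda/n$, it is given by
\[
 b_i=\alpha,\qquad
 w_{ij}=\begin{cases}\alpha,&j<i,\\0,&j\ge i,\end{cases}\qquad
 \beta_i=\beta=\frac{\alpha}{g-1},\qquad c_0=\cdots=c_n=1 .
\]
The partial sums $S_i=R+X_1+\cdots+X_i$ satisfy
$\hat S_i=(1+\alpha/(s+\beta))\hat S_{i-1}$. Hence
$\hat G(s)=(1+\alpha/(s+\beta))^n$, the gain is $K$, and
\begin{align*}
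 \tau&=\frac n\beta-\frac n{\alpha+\beta}=\frac{n^2(g-1)^2}{g\Lambda},\\
 \sigma^2&=\frac n{\beta^2}-\frac n{(\alpha+\beta)^2}
 =\Big(1+\frac1g\Big)\frac{n^3(g-1)^3}{g\Lambda^2}.
\end{align*}
As $n\to\infty$ with $K$ fixed, these tend to $L^2/\Lambda$ and
$2L^3/\Lambda^2$.
\end{example}

\section{Design optimization for activating networks}
\label{sec-design}

We now let the wiring vary, together with all the rates:
\begin{itemize}
\item[(P)] Among activating networks with $n$ kinases, budget $\Lambda$ and
gain $K$, minimize (P1) the signaling time, or (P2) the signal duration.
\end{itemize}

\begin{theorem}\label{th-activating}
Let $K>1$, $\Lambda>0$, $n\ge1$ and $g=K^{1/n}$. Every activating network with
$n$ kinases, budget $\Lambda$ and gain $K$ has the following properties.
\begin{itemize}
\item[1.] Its signaling time satisfies
\[
 \tau\ \ge\ \frac{n^2(g-1)^2}{g\Lambda}\ >\ \frac{(\ln K)^2}{\Lambda}.
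\]
The first inequality is an equality exactly when the network is the complete
cascade, up to renumbering of the kinases.
\item[2.] Its signal duration satisfies
\[
 \sigma^2\ \ge\ \frac{n^3(g-1)^3}{g\Lambda^2}\ >\ \frac{(\ln K)^3}{\Lambda^2}.
\]
The complete cascade attains $1+1/g<2$ times the first bound.
\end{itemize}
\end{theorem}

We comment on the statement before turning to the proof. The competing networks
may have any number of positive feedback loops and any distribution of protein
among the kinases. The fastest one nevertheless has no feedback, equal amounts
of all kinases and equal off rates. The equality of off rates found
in~\cite{csd} thus persists. The finite optimal length does not: dividing the
same budget among more kinases always makes the complete cascade faster.

Comparison with Example~\ref{ex-chain} shows how much rewiring can achieve at
large gain, with $n$ free. It divides the best signaling time of a chain by
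exactly $e^2/4\approx1.85$. It divides the best duration of a chain by at least
$1.72$ and at most $2.44$.

For a numerical illustration take $K=8$, $n=4$ and $\alpha_i=1.2$, the values
used in~\cite{csd}. The chain has $\tau\approx5.61$ and $\sigma^2\approx7.86$.
The complete cascade on the same kinases has $\tau\approx0.92$ and
$\sigma^2\approx0.83$, and no activating network on these kinases has
$\sigma^2<0.52$.

Both parts are proved by representing the signal as a flow. Note first that
\[
 r_*:=\frac{g-1}{\sqrt g}=2\sinh\frac{L}{2n},
\]
and that the two bounds equal $(nr_*)^2/\Lambda$ and
$\sqrt g\,(nr_*)^3/\Lambda^2$. As $n$ grows, $nr_*$ decreases strictly to $L$
and $g$ decreases to $1$. This gives the strict inequalities of the Theorem,
and shows that both bounds are strictly larger for smaller $n$.

Kinases that are not reachable from the input, or from which the output is not
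reachable, may be deleted without changing $\hat G$. This preserves stability,
because whole strongly connected components are removed, and at least one
kinase remains, because $K>c_0$. We may therefore assume that there are no
such kinases. Then the vectors
\[
 u=-A^{-1}b,\qquad v=-(A^T)^{-1}c
\]
have positive entries, since $-A^{-1}=\int_0^\infty e^{At}dt$.

Give the input the label $0$ and the output the label $n+1$. Put $w_{i0}=b_i$,
$w_{n+1,j}=c_j$ and $u_0=v_{n+1}=\alpha_{n+1}=1$. For $0\le j\le n$ and
$1\le i\le n+1$ define the flow from $j$ to $i$, and a bound for it, by
\begin{equation}\label{eq-flow}
 F_{ji}=\frac{v_iw_{ij}u_j}{K}\ \le\ u_jp_i,
 \qquad\mbox{where }\ p_i=\frac{\alpha_iv_i}{K}.
\end{equation}
For the kinases $i=1,\ldots,n$ define also
\[
 \mu_i=\frac{u_iv_i}{K},\qquad r_i=\sqrt{u_ip_i}=\sqrt{\alpha_i\mu_i},\qquad
 h_i=\frac{(c^TA^{-2})_i}{v_i}.
\]
Finally, set $h_0=\tau$, $h_{n+1}=0$ and $r=(r_1+\cdots+r_n)/n$. The variance
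formula in the next lemma is a form of the martingale identity used by Aldous
and Shepp~\cite{as}.

\begin{lemma}\label{lm-flow}
$F$ is a unit flow from $0$ to $n+1$. Moreover,
\begin{equation}\label{eq-moments}
 \tau=\sum_{i=1}^n\mu_i\ge\frac{(nr)^2}{\Lambda},\qquad
 \sum_iF_{0i}(h_0-h_i)=0,\qquad
 \sigma^2=\sum_{j,i}F_{ji}(h_j-h_i)^2 .
\end{equation}
\end{lemma}

\begin{proof}
By $Au=-b$ and $A^Tv=-c$, the inflow and the outflow at kinase $i$ both equal
$\beta_i\mu_i$. The flow out of $0$ is $(c_0+v^Tb)/K=1$. Next,
$K\tau=c^TA^{-2}b=v^Tu$. This gives $\tau=\sum\mu_i$ and
$\sum_iF_{0i}h_i=\tau$. The Cauchy--Schwarz inequality gives
$(nr)^2\le\sum\alpha_i\sum\mu_i\le\Lambda\tau$.

The $j$th component of $-(c^TA^{-2})A=v^T$, multiplied by $u_j/K$, reads
\[
 \sum_iF_{ji}(h_j-h_i)=\mu_j,\qquad j=1,\ldots,n.
\]
Using $(h_j-h_i)^2=2h_j(h_j-h_i)-(h_j^2-h_i^2)$ and conservation of flow,
\[
 \sum_{j,i}F_{ji}(h_j-h_i)^2=2\sum_{j=1}^n\mu_jh_j-\tau^2
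 =-\frac{2c^TA^{-3}b}{K}-\tau^2=\frac{\hat G''(0)}{K}-\tau^2=\sigma^2.
 \qedhere
\]
\end{proof}

\subsection{Solving (P1): proof of part 1 of Theorem~\ref{th-activating}}
\label{ssc-time}

By Lemma~\ref{lm-flow}, the bound follows once we show that
\begin{equation}\label{eq-r}
 r\ge r_*.
\end{equation}
A network with feedback has no given upstream-to-downstream order, so we choose
one. Let $z_i=\frac12\ln(u_i/p_i)$, so that $u_i=r_ie^{z_i}$ and
$p_i=r_ie^{-z_i}$, and number the kinases so that $z_1\le\cdots\le z_n$. For
$k=0,\ldots,n$ put
\[
 U_k=u_0+\cdots+u_k,\qquad V_k=p_{k+1}+\cdots+p_{n+1}.
\]
The net flow out of $\{0,\ldots,k\}$ is $1$, so~(\ref{eq-flow}) implies
\begin{equation}\label{eq-cut}
 U_kV_k\ge1 .
\end{equation}
Consider the functions of a real variable
\[
 y_k(z)=\tfrac12\big(V_ke^z-U_ke^{-z}\big),\qquad
 \phi_k(z)=\arsinh y_k(z)-z .
\]
By~(\ref{eq-cut}),
\begin{equation}\label{eq-phi}
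 \phi_k'(z)=\sqrt{\frac{U_kV_k+y_k(z)^2}{1+y_k(z)^2}}-1\ \ge\ 0 .
\end{equation}
Also $\phi_0(-\infty)=-\ln U_0=0$ and $\phi_n(+\infty)=\ln V_n=-L$.

At the point $z_k$ we have $y_{k-1}(z_k)-y_k(z_k)=r_k$. The increment of
$\arsinh$ over an interval of length $r_k$ is at most $2\arsinh(r_k/2)$, with
equality only for the interval centered at $0$. Put $z_0=-\infty$ and
$z_{n+1}=+\infty$. Since each $\phi_k$ is nondecreasing between $z_k$ and
$z_{k+1}$,
\begin{equation}\label{eq-arsinh}
 L\ \le\ \sum_{k=1}^n\big[\phi_{k-1}(z_k)-\phi_k(z_k)\big]
 \ \le\ \sum_{k=1}^n2\arsinh\frac{r_k}{2}\ \le\ 2n\arsinh\frac r2 .
\end{equation}
The last step uses the strict concavity of $\arsinh$ on $[0,\infty)$. This
proves~(\ref{eq-r}).

The complete cascade attains the bound, by Example~\ref{ex-complete}.
Conversely, suppose that a network attains it. Then equality holds
throughout~(\ref{eq-arsinh}). So $r_k=r_*$, $y_{k-1}(z_k)=r_*/2$ and
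$y_k(z_k)=-r_*/2$ for $k=1,\ldots,n$. In particular
$y_k(z_k)\ne y_k(z_{k+1})$ for $1\le k<n$, and hence the $z_k$ are distinct.
Each $\phi_k$ is then constant on a nondegenerate interval,
and~(\ref{eq-phi}) gives $U_kV_k=1$ for $k=0,\ldots,n$.

It follows that every forward edge across each of these cuts attains the
bound~(\ref{eq-flow}), and that no flow crosses a cut backwards. Thus
$w_{ij}=\alpha_i$ for $0\le j<i\le n+1$, and all other $w_{ij}$ vanish.
Equality in the Cauchy--Schwarz step of Lemma~\ref{lm-flow} makes $\alpha_i$
proportional to $\mu_i$, with $\sum\alpha_i=\Lambda$. Since
$\alpha_i\mu_i=r_*^2$, we get $\alpha_i=\Lambda/n$. Finally, the numbers
$g_k=U_k/U_{k-1}=1+\alpha_k/\beta_k$ satisfy
\[
 r_*^2=u_kp_k=(U_k-U_{k-1})\Big(\frac1{U_{k-1}}-\frac1{U_k}\Big)
 =\frac{(g_k-1)^2}{g_k}.
\]
So $g_k=g$ for all $k$, and the network is the complete cascade. \qed

\subsection{Bounding (P2): proof of part 2 of Theorem~\ref{th-activating}}
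\label{ssc-duration}

The idea is that a short duration requires many steps, while a signal that
visits too many kinases has too few alternative routes to reach the gain $K$.

If the support of $F$ contains a directed cycle, subtract from all its edges
the least flow on it. After finitely many such operations we obtain a unit flow
$\tilde F\le F$ with acyclic support. The edges leaving $0$ lie on no cycle, so
they are unchanged. Let $f_j$ be the flow of $\tilde F$ through kinase $j$, and
put $f_0=1$ and $f=(f_1+\cdots+f_n)/n$.

By conservation, $\sum_{j,i}\tilde F_{ji}(h_j-h_i)=h_0-h_{n+1}=\tau$. The edges
leaving $0$ contribute nothing to this sum, by~(\ref{eq-moments}), and the
flows on the other edges add up to $nf$. The Cauchy--Schwarz inequality and
$\tilde F\le F$ give $\tau^2\le nf\sigma^2$. Hence $f>0$ and
\begin{equation}\label{eq-sigma}
 \sigma^2\ \ge\ \frac{\tau^2}{nf}\ \ge\ \frac{n^3}{\Lambda^2}\,\frac{r^4}{f}.
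\end{equation}

Now take a random path from $0$ to $n+1$ that moves from $j$ to $i$ with
probability $\tilde F_{ji}/f_j$. Since the support is acyclic, the path visits
$j$ with probability $f_j$, so $f_j\le1$, and it uses the edge $j\to i$ with
probability $\tilde F_{ji}$. We estimate its Shannon entropy $\mathcal H$ in
two ways, with the convention $0\ln0=0$. By~(\ref{eq-flow}), and because
$u_0p_{n+1}=1/K$,
\[
 \mathcal H=\sum_{j,i}\tilde F_{ji}\ln\frac{f_j}{\tilde F_{ji}}
 \ \ge\ \sum_{j,i}\tilde F_{ji}\ln\frac{f_j}{u_jp_i}
 =L+\sum_{j=1}^nf_j\ln\frac{f_j}{r_j^2}.
\]
On the other hand, a path in an acyclic graph is determined by the set of
vertices that it visits. Subadditivity of entropy gives
\[
 \mathcal H\le\sum_{j=1}^n\big[-f_j\ln f_j-(1-f_j)\ln(1-f_j)\big].
\]
Combining the two estimates,
\[
 L\le\sum_{j=1}^n\Big[2f_j\ln\frac{r_j}{f_j}-(1-f_j)\ln(1-f_j)\Big].
\]
The summand is jointly concave in $(r_j,f_j)$, and therefore
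\begin{equation}\label{eq-entropy}
 \ln g\ \le\ 2f\ln\frac rf-(1-f)\ln(1-f).
\end{equation}
Lemma~\ref{lm-scalar} (Appendix~\ref{sec-scalar}) shows that~(\ref{eq-r})
and~(\ref{eq-entropy}) together imply $r^4/f\ge(g-1)^3/g$.
With~(\ref{eq-sigma}), this is the required bound. The value for the complete
cascade was computed in Example~\ref{ex-complete}. \qed

\begin{remark}\label{rm-direct}
The complete cascade does not always minimize $\sigma$. For
$0\le\varepsilon\le1$, let $\tau_\varepsilon$ and $\sigma_\varepsilon$ belong
to the complete cascade of gain $K+\varepsilon$. Lowering its $c_0$ to
$1-\varepsilon$ gives a network with gain $K$ and
\[
 \tau=\Big(1+\frac\varepsilon K\Big)\tau_\varepsilon,\qquad
 \sigma^2=\Big(1+\frac\varepsilon K\Big)
 \Big(\sigma_\varepsilon^2-\frac\varepsilon K\,\tau_\varepsilon^2\Big).
\]
The derivative of the last expression with respect to $\varepsilon/K$, at $0$,
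is $\sigma^2-\tau^2+(g/n)\,\partial\sigma^2/\partial g$, evaluated for the
complete cascade. For fixed $\alpha$ and $g$ the three terms have orders $n$,
$n^2$ and $1$, so the derivative is negative for large $n$. The choice
$\varepsilon=1$ shows, in addition, that forbidding the direct link from input
to output costs at most a factor $1+o(1)$ in Example~\ref{ex-complete}, as
$K\to\infty$.
\end{remark}

\section{Networks with inhibition and feedback}
\label{sec-inhibition}

Without inhibition, rewiring a chain changes only the constants in
Example~\ref{ex-chain}. With inhibition it changes the powers of $\ln K$.

\begin{theorem}\label{th-signed}
There is an absolute constant $C$ with the following properties. Let $K\ge16$,
$\Lambda>0$, let $D\ge1$ be an integer, and put $L=\ln K$ and
$\rho=\sqrt{\min\{D,L\}}$. All networks below are admissible with budget
$\Lambda$ and have gain $K$.
\begin{itemize}
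\item[1.] Every feedforward network, of any size and in-degree, satisfies
\[
 \tau\ge\frac{L^2}{4\Lambda},\qquad\sigma\ge\frac{L}{2\Lambda}.
\]
\item[2.] Every network of in-degree at most $D$, of any size, satisfies
\[
 \tau\ge\frac{L^2}{C\rho\Lambda},\qquad\sigma\ge\frac{L}{C\rho\Lambda}.
\]
In particular, $\tau\ge L^{3/2}/(C\Lambda)$ and $\sigma\ge L^{1/2}/(C\Lambda)$
for every network.
\item[3.] There is a network with at most $5\lceil L\rceil$ kinases, equal off
rates and in-degree at most $D$, for which
\[
 \tau\le\frac{CL^2}{\rho\Lambda},\qquad\sigma\le\frac{CL}{\rho\Lambda}.
\]
For $D=1$ this network is feedforward.
\end{itemize}
\end{theorem}

Thus inhibition alone shortens the signal by a factor of order $\sqrt L$, but
leaves the order of the signaling time unchanged. A further factor $\sqrt L$ is
available in both quantities, and it needs inhibition, feedback and an
in-degree of order at least $L$ at the same time. By
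Theorem~\ref{th-activating} and parts 1 and 2, none of the three can be
omitted. Our constant $C$ is large, so the Theorem compares orders of growth.
It does not rank designs at moderate gains.

\subsection{Lower bounds: proof of parts 1 and 2 of Theorem~\ref{th-signed}}
\label{ssc-lower}

Let $T$ be a random time with distribution $G/K$. Jensen's inequality, and
$|\mathbb E\,e^{-\jmath\nu T}|\ge\mathbb E\cos(\nu(T-\tau))$, give
\begin{equation}\label{eq-test}
 \hat G(s)\ge Ke^{-s\tau}\quad(s>0),\qquad
 |\hat G(\jmath\nu)|\ge K\Big(1-\frac{\nu^2\sigma^2}{2}\Big)
 \quad(\nu\in\mathbb R).
\end{equation}
It is therefore enough to find a real point and an imaginary point, not far
from the origin, at which $|\hat G|$ is much smaller than $K$.

For a feedforward network, induction along the order of the kinases yields
\[
 |\hat G(s)|\le\prod_{i=1}^n\Big(1+\frac{\alpha_i}{|s|}\Big)\le e^{\Lambda/|s|},
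 \qquad \re s\ge0,\ s\ne0.
\]
At $|s|=2\Lambda/L$ this is $\sqrt K\le K/2$, and~(\ref{eq-test}) proves
part 1.

With feedback, $\hat G$ may have poles close to the imaginary axis, and we
estimate its numerator and denominator separately. Let $M(s)$ be the matrix
with unit diagonal and off-diagonal entries $-w_{ij}/(s+\beta_i)$. Put
$\Delta=\det M$, and let $\Delta_k$ be the determinant obtained on replacing
column $k$ by the vector with entries $b_i/(s+\beta_i)$. By Cramer's rule,
\begin{equation}\label{eq-cramer}
 \hat G=c_0+\frac1\Delta\sum_{k=1}^nc_k\Delta_k .
\end{equation}
The following estimate is in the spirit of Carleman's bounds for Fredholm
determinants~\cite{carleman}.

\begin{lemma}\label{lm-det}
Let $E(\omega)=\min\{\sqrt D\,\Lambda/\omega,\ \Lambda^2/\omega^2\}$. If
$s\ne0$ and $|\arg s|\le3\pi/4$, then both $|\Delta(s)|$ and
$\sum_k|\Delta_k(s)|$ are at most $e^{4E(|s|)}$.
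\end{lemma}

\begin{proof}
In this sector $|s+\beta_i|\ge|s|/\sqrt2$. So in all the determinants, each
entry of row $i$, other than a diagonal $1$, has modulus at most
$x_i=\sqrt2\,\alpha_i/|s|$. We have $\sum x_i\le x:=\sqrt2\,\Lambda/|s|$.

Each row has at most $D+1\le2D$ nonzero entries of this kind. Hadamard's
inequality bounds a determinant by the product of the lengths of its rows, so
\[
 |\Delta|\le e^{\sqrt{2D}\,x},\qquad
 |\Delta_k|\le\sqrt{2D}\,x_k\,e^{\sqrt{2D}\,x}.
\]
Both quantities in the Lemma are thus at most
$e^{2\sqrt{2D}\,x}=e^{4\sqrt D\Lambda/|s|}$.

For the other bound, divide each row $i$ by $\sqrt{x_i}$ and multiply each
column $j$ by $\sqrt{x_j}$. This leaves $\Delta$ unchanged, and row $i$ now has
squared length at most $1+x_ix$. Hence $|\Delta|\le e^{x^2/2}$. For $\Delta_k$
do the same, except that column $k$ is multiplied by $\sqrt x$. Then row $k$
has squared length at most $2x_kx$, and any other row $i$ at most $1+2x_ix$.
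Therefore
\[
 \sqrt{x/x_k}\;|\Delta_k|\le\sqrt{2x_kx}\;e^{x^2},\qquad
 \sum_k|\Delta_k|\le\sqrt2\,x\,e^{x^2}\le e^{2x^2}=e^{4\Lambda^2/|s|^2}.
 \qedhere
\]
\end{proof}

Fix $\omega>0$ and let $\Theta(\zeta)=\Delta(\omega/\zeta)$. This is a rational
function with $\Theta(0)=1$, whose finite poles lie on the negative real axis.
For $0<|\zeta|\le3$ we have $E(\omega/|\zeta|)\le3|\zeta|E(\omega)$. So
$|\Theta(\zeta)|\le e^{12E(\omega)|\zeta|}$ when also $|\arg\zeta|\le3\pi/4$.
Lemma~\ref{lm-segment} (Appendix~\ref{sec-segment}) now gives a positive real
point $s_1$ and a purely imaginary point $s_2$ with
\[
 \omega/2\le|s_k|\le\omega,\qquad|\Delta(s_k)|\ge e^{-12C_0E(\omega)},
 \qquad k=1,2,
\]
where $C_0$ is an absolute constant. Since $E(|s_k|)\le4E(\omega)$,
Lemma~\ref{lm-det} and~(\ref{eq-cramer}) show that
\[
 |\hat G(s_k)|\le1+e^{C_1E(\omega)},\qquad C_1=16+12C_0.
\]
Choose $\omega=2C_1\rho\Lambda/L$. Then $C_1E(\omega)\le L/2$, by the first
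term in $E$ if $D\le L$ and by the second if $D>L$. As $K\ge16$,
\[
 |\hat G(s_k)|\le1+\sqrt K\le K^{3/4}\le K/2 .
\]
By~(\ref{eq-test}), $\tau\ge L/(4\omega)$ and $\sigma\ge1/\omega$, which are the
bounds of part 2. Taking $D\ge\max\{n,L\}$ gives its last assertion. \qed

\subsection{Construction: proof of part 3 of Theorem~\ref{th-signed}}
\label{ssc-construction}

We first produce a narrow pulse with a chain in which the input acts, with
either sign, on many of the kinases. We then change coordinates so that each
link of the chain is shared among many weak interactions. Writing a chain in a
rotated basis, so that it becomes a recurrent network, is a known device in
neural modeling~\cite{goldman}. Here the basis is chosen to reduce the budget.

Let $m=\lceil L\rceil$. By Lemma~\ref{lm-pulse} (Appendix~\ref{sec-pulse})
there is a probability density $\psi$ on $[0,\infty)$, with mean at most $7m$
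and standard deviation at most $7/2$, such that
\begin{equation}\label{eq-pulse}
 \hat\psi(s)=\sum_{j=m+1}^{3m-1}\frac{a_j}{(s+1)^j},\qquad
 \sum_j|a_j|\le27^m .
\end{equation}
Let $q$ be the largest power of two not exceeding $\max\{1,\rho^2/2\}$. Then
$\rho^2/4\le q\le m$. Let $n$ be the least multiple of $2q$ with $n\ge3m$, so
that $n\le5m$. For a rate $\beta>0$ to be chosen, consider the system
\begin{equation}\label{eq-hidden}
 \frac{d\xi_k}{dt}=75\beta\,\xi_{k-1}-\beta\xi_k+\gamma_kR,\quad
 k=1,\ldots,n,\qquad \xi_0=0,\qquad Z=\xi_n,
\end{equation}
where $\gamma_{n+1-j}=\beta Ka_j75^{1-j}$ for $m<j<3m$, and the other
$\gamma_k$ vanish. Its transfer function is
\[
 \sum_j\gamma_{n+1-j}\frac{(75\beta)^{j-1}}{(s+\beta)^j}=K\hat\psi(s/\beta).
\]
So it is stable, its impulse response is nonnegative, its gain is $K$, and
\begin{equation}\label{eq-performance}
 \tau\le\frac{7m}{\beta},\qquad\sigma\le\frac{7}{2\beta},\qquad
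 \sum_k|\gamma_k|\le\beta\Big(\frac{27e}{75}\Big)^m\le\beta .
\end{equation}

For the change of coordinates we use two classical facts. First, the discrete
cosine vectors $Q_0,\ldots,Q_{q-1}$, with entries
\[
 Q_k(i)=\sqrt{2/q}\,\cos\big((k+\tfrac12)\theta_i\big),\qquad
 \theta_i=\pi(i+\tfrac12)/q,\qquad0\le i<q,
\]
form an orthonormal basis of $\mathbb R^q$. Second, since $q$ is a power of
two, the Rudin--Shapiro signs $\eta_0,\ldots,\eta_{q-1}\in\{\pm1\}$ satisfy
$|\sum_k\eta_ke^{\jmath k\theta}|\le\sqrt{2q}$ for all real
$\theta$~\cite{rudin}. Define
\[
 N_1=\sum_{k=0}^{q-1}\eta_kQ_kQ_k^T,\qquad
 N_2=\sum_{k=0}^{q-2}\eta_kQ_{k+1}Q_k^T,\qquad
 N_3=Q_0Q_{q-1}^T .
\]
By the product formula for cosines, an entry of $N_1$ or $N_2$ is $1/q$ times
the sum of two expressions of the form $\sum_k\eta_k\cos(k\theta+\theta')$.
Each expression has modulus at most $\sqrt{2q}+1$, where the $1$ accounts for
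the term missing from $N_2$. The entries of $N_3$ have modulus at most $2/q$.
Thus all entries of the three matrices have modulus at most $5/\sqrt q$.

Split the chain~(\ref{eq-hidden}) into consecutive blocks of length $2q$. Within
a block, name the variables, in order,
\[
 \xi^-_0,\ \xi^+_0,\ \xi^-_1,\ \xi^+_1,\ \ldots,\ \xi^-_{q-1},\ \xi^+_{q-1}.
\]
By changing the signs of the variables successively along the chain, we can
give its links any signs we wish. Give the sign $\eta_k$ to the links
$\xi_k^-\to\xi_k^+$ and $\xi_k^+\to\xi_{k+1}^-$ within each block, and a plus
sign to the links between blocks. As the kinases of a block take the $2q$
coordinates of the vectors
\[
 X^-=\sum_k\xi_k^-Q_k,\qquad X^+=\sum_k\xi_k^+Q_k .
\]
This orthogonal change of coordinates preserves the eigenvalues and the
transfer function. The equations of a block become
\begin{align*}
 \frac{dX^-}{dt}&=75\beta\,\big(N_2X^++N_3X^+_{\mathrm{prev}}\big)
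   -\beta X^-+b^-R,\\
 \frac{dX^+}{dt}&=75\beta\,N_1X^--\beta X^++b^+R,
\end{align*}
where $X^+_{\mathrm{prev}}$ belongs to the preceding block and is zero for the
first one. By~(\ref{eq-performance}), the entries of $b^\pm$ have modulus at
most $\beta\sqrt{2/q}$. The output is $\pm Q_{q-1}^TX^+$ in the last block, so
$c_0=0$ and $|c_j|\le1$.

This network has the form~(\ref{eq-model}), with all off rates equal to
$\beta$. If $q=1$, then $N_2=0$, and the network is feedforward with in-degree
$1$; this covers the case $D=1$. If $q>1$, the in-degree is at most $2q\le D$.
The constraint~(\ref{eq-budget}) holds with $\alpha_i=375\beta/\sqrt q$ if we
take
\[
 \beta=\frac{\Lambda\sqrt q}{375\,n}\ \ge\ \frac{\rho\Lambda}{3750\,m}.
\]
Since $m\le2L$, part 3 follows from~(\ref{eq-performance}). \qed

\section{Conclusions}

For a fixed budget and a large gain, a chain of suitable length is within a
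constant factor of the best activating network, in both signaling time and
duration. The fastest activating network is the one with no downstream
specificity, and its signaling time decreases to $(\ln K)^2/\Lambda$ as the
budget is divided among more kinases. Positive feedback cannot make it faster,
and cannot shorten its signal by more than a factor $\sqrt2$.

Better orders of growth require inhibition. Among networks with nonnegative
impulse response, the exponent of $\ln K$ in the least duration falls from
$3/2$ to $1$ when inhibition is allowed, and to $1/2$ when feedback and many
non-specific interactions are allowed as well. No admissible network has a
duration of smaller order.

We have not determined the best constants for the duration. For activating
networks of unrestricted size, the infimum of $\Lambda^2\sigma^2/(\ln K)^3$
lies between $1$ and $2$, and Remark~\ref{rm-direct} shows that the sharpest
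network can differ from the fastest. With inhibition, only the orders of growth
are established here.

\appendix

\section{Minimization of $r^4/f$}
\label{sec-scalar}

\begin{lemma}\label{lm-scalar}
Let $g>1$, $0<f\le1$ and $r\ge(g-1)/\sqrt g$. If~(\ref{eq-entropy}) holds, then
$r^4/f\ge(g-1)^3/g$.
\end{lemma}

\begin{proof}
Put $f_*=1-1/g$. If $f\le f_*$, then
$r^4/f\ge(g-1)^4/(g^2f_*)=(g-1)^3/g$. If $f>f_*$, solve~(\ref{eq-entropy}) for
$\ln r$ to get
\[
 \ln\frac{r^4}{f}\ \ge\ J(f):=3\ln f+\frac2f\big[\ln g+(1-f)\ln(1-f)\big].
\]
The function $J$ is continuous on $[f_*,1]$. In the interior of this interval
$g(1-f)<1$, so
\[
 J'(f)=\frac1f-\frac{2}{f^2}\ln\big(g(1-f)\big)>0 .
\]
Hence $J(f)\ge J(f_*)=3\ln f_*+2\ln g=\ln((g-1)^3/g)$.
\end{proof}

\section{Lower bound for an analytic function on a segment}
\label{sec-segment}

Let $\Sigma$ be the closed sector $|\zeta|\le3$, $|\arg\zeta|\le3\pi/4$,
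including its vertex. The next lemma is a harmonic measure argument of standard
type; see~\cite{ransford} for the Dirichlet problem and the maximum principle.

\begin{lemma}\label{lm-segment}
There is an absolute constant $C_0$ with the following property. Suppose that
$\Theta$ is analytic near $\Sigma$, that $\Theta(0)=1$, and that
$|\Theta(\zeta)|\le e^{\Phi|\zeta|}$ on $\Sigma$ for some $\Phi>0$. If $I$ is
either of the segments $[1,2]$ and $[\jmath,2\jmath]$, then
$\max_I|\Theta|\ge e^{-C_0\Phi}$.
\end{lemma}

\begin{proof}
The function $H(\zeta)=5\re\zeta^{2/3}-\sqrt2\re\zeta$ is continuous on $\Sigma$
and harmonic in its interior. On the two boundary rays it equals $|\zeta|$. On
the arc $\zeta=3e^{\jmath\theta}$, put $\delta=3\pi/4-|\theta|$. Then
$\cos(2\theta/3)\ge4\delta/(3\pi)$ and $1+\sqrt2\cos\theta\le\sqrt2\,\delta$, so
\[
 H(\zeta)-|\zeta|\ge\Big(\frac{20\cdot3^{2/3}}{3\pi}-3\sqrt2\Big)\delta\ge0 .
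\]
Thus $H\ge|\zeta|$ on $\partial\Sigma$, and consequently $H\ge0$ on $\Sigma$.

Let $\chi$ be the continuous function on $\Sigma$ that equals $1$ on $I$,
vanishes on $\partial\Sigma$, and is harmonic elsewhere. It exists because both
boundary components are nondegenerate continua. As a function of
$\zeta^{2/3}$, it is positive and harmonic in the right half of the open unit
disc, and vanishes on the diameter. By Hopf's boundary lemma there is
$\kappa>0$ such that $\chi(x)\ge\kappa x^{2/3}$ for all small $x>0$. We may take
the same $\kappa$ for both segments.

Write $\max_I|\Theta|=e^{-B}$. The number $B$ is finite, since $\Theta$ is not
identically zero, and we may assume $B>0$. The subharmonic function
$\ln|\Theta|$ is at most $\Phi H-B\chi$ on $\partial\Sigma\cup I$, and hence on
all of $\Sigma$. For small $x>0$ this gives
\[
 \ln|\Theta(x)|\le(5\Phi-\kappa B)\,x^{2/3}.
\]
The left side is $O(x)$. Dividing by $x^{2/3}$ and letting $x\to0$, we obtain
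$B\le5\Phi/\kappa$.
\end{proof}

\section{Construction of a narrow pulse}
\label{sec-pulse}

Battagliola and Peralta~\cite{bp} obtain densities of small variance by
removing two adjacent zeros from a Laguerre polynomial with parameter $0$ or
$1$ and squaring the result. We use their construction with parameter $m$. The
density then vanishes to order $m$ at the origin, and this is what keeps the
input weights in~(\ref{eq-hidden}) small at an exponentially large gain.

\begin{lemma}\label{lm-pulse}
For every integer $m\ge1$ there is a probability density $\psi$ on
$[0,\infty)$, with mean at most $7m$ and standard deviation at most $7/2$, that
satisfies~(\ref{eq-pulse}) with real coefficients $a_j$.
\end{lemma}

\begin{proof}
Let $\mathcal L$ be the orthogonal polynomial of degree $m+1$ for the weight
$t^me^{-t}$ on $(0,\infty)$. Its zeros are positive and simple, and Gaussian
quadrature at these zeros has positive weights and is exact up to degree
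$2m+1$~\cite{szego}. By the Laguerre recurrence, the zeros are the eigenvalues
of the symmetric tridiagonal matrix with diagonal entries $2k+m+1$,
$0\le k\le m$, and off-diagonal entries $\sqrt{k(k+m)}$, $1\le k\le m$. Its row
sums are at most $3m+1+2\sqrt2\,m<7m$. So the $m+1$ zeros lie in $(0,7m)$, and
two of them, $t_1<t_2$, differ by less than $7$.

Let $P(t)=\mathcal L(t)/((t-t_1)(t-t_2))$, a polynomial of degree $m-1$, and let
$\psi$ be the probability density proportional to $t^me^{-t}P(t)^2$. The
quadrature is exact for $P^2$, $tP^2$ and $t^2P^2$, and $P$ vanishes at every
node except $t_1$ and $t_2$. Hence $\psi$ has the same mean and variance as a
distribution supported on $\{t_1,t_2\}$. This gives the two moment bounds.

The polynomial $t^mP(t)^2$ contains only the powers $m,\ldots,3m-2$. Therefore
$\hat\psi(s)=a(1/(s+1))$, where $a(z)=\sum_{j=m+1}^{3m-1}a_jz^j$. The map
$s\mapsto1/(s+1)$ takes the right half-plane onto the disc $|2z-1|<1$, so
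$|a|\le1$ on that disc. By Cauchy's estimate,
$a(z)=\sum_{k=0}^{3m-1}e_k(2z-1)^k$ with $|e_k|\le1$. Expanding the powers, we
find $\sum_j|a_j|\le\sum_{k=0}^{3m-1}3^k\le27^m$.
\end{proof}

\end{document}
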